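\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Performance Limits for Augmented Error Adaptive Systems with Closed--loop Reference Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed--loop reference models were brought into output feedback adaptive control to improve transients. We study how much they can help the augmented error design. The plant is minimum phase, with relative degree at least two and known high frequency gain, and the regressor filter has real poles. Let $K$ be the largest reachable parameter error and $\tau$ the combined lag of the update law and the filter. The $\mathcal L_\infty$ gain, with bias, from command to true tracking error has exact order $K\tau$ when $K\tau$ is small, and is at least exponential in $K\tau$ when it is large. Starting from rest with an open--loop reference model, the gain is therefore at least exponential in the initial parameter error for every adaptation gain. A closed--loop model with bandwidth proportional to that error keeps it bounded.
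\end{abstract}

\section{Introduction}

A {\em Closed--loop Reference Model} (CRM) is driven by the model following error through a Luenberger gain $\ell$. Setting $\ell=0$ gives the classical {\em Open--loop Reference Model} (ORM) \cite{na}. Gibson, Annaswamy and Lavretsky studied CRMs for state feedback in \cite{access} and for output feedback in \cite{gal}. For arbitrary relative degree they use an augmented error, and they observe that $\ell$ lets the regressor filter be made fast while the error model stays {\em Strictly Positive Real} (SPR).

Their performance analysis leaves two questions open. The $\mathcal L_2$ bound on the model following error in \cite[Example 2]{gal} contains the supremum of the regressor, which is shown to be finite but is not estimated. Also, the ORM and the CRM are compared through upper bounds only, so an ORM with a well chosen adaptation gain might do just as well.

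This paper answers both questions when the high frequency gain is known and the filter has real poles. Let $m\ge2$ be the relative degree, $-f_i$ the filter poles and $\gamma$ the adaptation gain. Define the {\em lag}
\begin{equation}\label{tau}
\tau\triangleq\frac1{1+\gamma}+\sum_{i=1}^{m-1}\frac1{1+f_i}.
\end{equation}
Let $K$ be the supremum of the parameter error over all commands. From rest this is just the initial parameter error. Let $G$ be the $\mathcal L_\infty$ gain, with bias, from the command to the error between the plant and the open--loop model. For every minimum phase plant, every admissible tuning and every initial state we prove
\begin{equation}\label{main}
G\ge c\left(e^{cK\tau}-1\right),\qquad G\le CK\tau\ \text{ if }K\tau\le c,
\end{equation}
with $c,C>0$ independent of the tuning and the initial state.

This has three consequences: 1) From rest, the ORM gain is at least exponential in $K$, uniformly in $\gamma$; 2) From rest, the best gain of a CRM of bandwidth $B$ has exact order $K/(1+B)$ once $1+B\ge CK$; 3) If the augmented error is initially nonzero, raising $\gamma$ with the rest of the design fixed makes $G$ grow at least exponentially in $\sqrt\gamma$.

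The gain $G$ describes large commands. We also show that, for any fixed tuning and a suitable direction of the initial parameter error, commands of any fixed amplitude can make the $\mathcal L_2$ norm of the model following error exponential in that parameter error. The regressor in the bound of \cite{gal} therefore cannot be replaced by a polynomial in the data.

Transient bounds from passivity and small gain arguments appear in \cite{zb}. Bounds for normalized schemes, and a modified controller that improves them, are in \cite{di}. For high order tuners, which avoid the augmented error, there are bounds that improve with the adaptation gain \cite{ortega,ro}. Our upper bound is a small gain argument in the tradition of \cite{zb}; see also \cite{boa} on the related question of when normalization can be omitted.

The main contribution is the lower bound. The closest earlier result is that of Jenkins et al. \cite{jenkins}, who find regions in scalar ORM and CRM systems where the parameter moves at bounded speed. There the plant state stays bounded and the speed bound grows with $\gamma$. Here the filter limits the speed however large $\gamma$ is, and the plant output grows exponentially in the meantime. The idea of steering the estimate to a bad location before provoking a burst is used by Tsakalis \cite{tsakalis} for systems with perturbations. No perturbation is needed here.

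Section II fixes notation and Section III describes the adaptive system. Sections IV and V prove the upper and lower bounds. Section VI compares the ORM with the CRM, Section VII treats commands of fixed amplitude, and Section VIII concludes.

\section{Notation}

Vectors carry the Euclidean norm, $\norm{x}_T\triangleq\sup_{0\le t\le T}\norm{x(t)}$, and $\osc Y\triangleq\max_iY_i-\min_iY_i$. Polynomials in $s$ act as differential operators, and proper transfer functions act from zero initial state. A {\em command} is a bounded piecewise continuous signal $r$.

Positive constants $c,C$ depend only on the data $W,W_m,\Lambda,b_\lambda$ of Assumption \ref{a1}. Constants $c_*,C_*$ may also depend on other quantities, named where they are used. All of them may change from line to line.

\begin{defn}
$H(s)$ is SPR if $H(s-\nu)$ is positive real for some $\nu>0$.
\end{defn}

\begin{defn}\label{gain}
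For a fixed initial state, the {\em gain} from $r$ to a signal $e$ is the infimum of the $G'\ge0$ for which some bias $G''$ gives
$\norm{e}_\infty\le G'\norm{r}_\infty+G''$
for all commands. It is infinite if there is no such $G'$.
\end{defn}

\section{The Control Problem}

The plant is a minimal realization of $y=W(s)u$, and the desired output is $y_m^o=W_m(s)r$, where $W=Z/P$ and $W_m=Z_m/P_m$. The known high frequency gains are scaled to one. With $(A_m,b_m,c_m)$ the observer canonical form of $W_m$, the CRM is
\[
\dot x_m=A_mx_m+b_mr+\ell e_y,\qquad e_y=y-c_m^Tx_m .
\]
Put $P_e\triangleq\det(sI-A_m+\ell c_m^T)$, $W_e\triangleq Z_m/P_e$ and $W_f\triangleq W_e/F$, where $F$ is the regressor filter. The controller of \cite[\S VII-A]{gal} is
\begin{align}
\dot\omega_1&=\Lambda\omega_1+b_\lambda u,\qquad \dot\omega_2=\Lambda\omega_2+b_\lambda y,\notag\\
\omega&=[\omega_1^T,\ y,\ \omega_2^T]^T,\qquad u=r+\theta^T\omega,\notag\\
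\zeta&=F(s)\omega,\qquad e_\chi=\theta^T\zeta-F(s)\theta^T\omega,\notag\\
e_a&=e_y+W_f(s)\left(e_\chi-e_a\norm{\zeta}^2\right),\notag\\
\dot\theta&=-\gamma e_a\zeta.\label{ctrl}
\end{align}
The filters in \eqref{ctrl} have stable realizations, and we allow them arbitrary initial states. The system starts {\em from rest} if every state except $\theta$ is initially zero. The following two assumptions hold in all that follows.

\begin{assm}\label{a1}
$Z,P,Z_m,P_m$ are monic, $Z$ and $P$ are coprime, and $Z,Z_m,P_m$ are Hurwitz. Both $W$ and $W_m$ have relative degree $n^*=m\ge2$, and $\deg P_m\le n\triangleq\deg P$. The pair $(\Lambda,b_\lambda)$ is controllable of order $n-1$, and $\lambda\triangleq\det(sI-\Lambda)$ is Hurwitz and divisible by $Z_m$.
\end{assm}

\begin{assm}\label{a2}
The {\em tuning} $(\gamma,\ell,F)$ has $\gamma>0$, $P_e$ Hurwitz, $F=\prod_{i=1}^{m-1}(s+f_i)^{-1}$ with $f_i>0$, and $W_f$ SPR.
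\end{assm}

We study the gain $G$ from $r$ to the true tracking error $e_o\triangleq y-y_m^o$.

\subsection{Regressor dynamics}

There is a matching vector $\theta^*$ for which the loop with $\theta\equiv\theta^*$ is exponentially stable and has transfer function $W_m$ \cite[Ch.~5]{na}. Put $\phi\triangleq\theta-\theta^*$ and $w\triangleq\phi^T\omega$. Let $N\triangleq2n-1$, $Q\triangleq\operatorname{adj}(sI-\Lambda)b_\lambda$, and
\[
a\triangleq\lambda ZP_m/Z_m,\qquad \Omega\triangleq[PQ^T,\ \lambda Z,\ ZQ^T]^T .
\]
Since $u=\theta^{*T}\omega+r+w$,
\begin{equation}\label{io}
\omega=\frac{\Omega(s)}{a(s)}(r+w),\quad e_o=W_m(s)w,\quad e_y=W_e(s)w,
\end{equation}
up to {\em free responses}. These decay exponentially with their derivatives, do not depend on $r$ or $\gamma$, and vanish from rest.

The polynomial $a$ is monic and Hurwitz of degree $N$. The $N$ entries of $\Omega$ form a basis of the polynomials of degree less than $N$. Indeed, a linear relation among them reads $PR_1+ZR_2=0$ with $\deg R_2<n$. Coprimeness forces $R_1=R_2=0$, and controllability of $(\Lambda,b_\lambda)$ then makes the relation trivial. A change of basis in the companion form now gives
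\begin{equation}\label{Ab}
(sI-A)\Omega(s)=b\,a(s),
\end{equation}
where $A$ is Hurwitz and $b$ is the coefficient of $s^{N-1}$ in $\Omega$.

\subsection{Error model}

Write $1/W_f=s+L(s)$, so that $L$ is proper. Positive realness is preserved by inversion and by removal of the pole at infinity. Hence $L$ is stable and $\operatorname{Re}L\ge\nu$ on the imaginary axis for some $\nu>0$.

Up to a free response, $e_\chi=\phi^T\zeta-F(s)w$. Thus \eqref{ctrl} and \eqref{io} give
\begin{equation}\label{err}
\dot e_a+L(s)e_a=\phi^T\zeta-e_a\norm\zeta^2+\delta,\qquad\dot\phi=-\gamma e_a\zeta,
\end{equation}
where $\delta$ is a free response. The function $V\triangleq e_a^2+\norm\phi^2/\gamma$ satisfies
\begin{equation}\label{vdot}
\dot V=2e_a\left(\delta-L(s)e_a\right)-2e_a^2\norm\zeta^2 .
\end{equation}
By Parseval's identity, $\int_0^te_aL(s)e_a\ge\nu\int_0^te_a^2$. Therefore
\begin{equation}\label{energy}
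V(t)+\int_0^t\left(\nu+2\norm\zeta^2\right)e_a^2\le V(0)+\frac{\norm\delta_{\mathcal L_2}^2}{\nu}.
\end{equation}
The right side does not depend on $r$. Solutions thus exist for all time, and
\[
K\triangleq\sup_r\ \sup_{t\ge0}\norm{\phi(t)}
\]
is finite. From rest, $K=\norm{\phi(0)}$.

\section{CRM Arbitrary $n^*$: Upper Bound}

\begin{thm}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, and for every initial state, $K\tau\le c$ implies $G\le CK\tau$.
\end{thm}

\begin{IEEEproof}
Here $O(1)$ denotes a quantity bounded independently of time and of $r$. Let $x=(sI-A)^{-1}b\,(r+w)$. Then $\omega=x+O(1)$ and
$\norm x_T+\norm{\dot x}_T\le C\norm{r+w}_T$. We claim that
\begin{equation}\label{sg}
\norm w_T\le CK\tau\norm{r+w}_T+O(1).
\end{equation}
If $\gamma$ or some $f_i$ is less than one, then $\tau>1/2$, and \eqref{sg} follows from $\abs w\le K\norm\omega$.

Otherwise let $z=\zeta/F(0)$. The impulse response of $F/F(0)$ is a probability density with mean $\sum_i1/f_i$. Hence
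\begin{align*}
\norm{\omega-z}_T&\le\textstyle\left(\sum_i1/f_i\right)\norm{\dot x}_T+O(1),\\
\norm{\dot z}_T&\le\norm{\dot x}_T+O(1).
\end{align*}
By \eqref{energy}, $e_a=O(1)$, and so \eqref{err} gives
\[
(s+\gamma)\left(\phi^Tz-\gamma e_a/F(0)\right)=\phi^T\dot z+O(1).
\]
Thus $\norm{\phi^Tz}_T\le(K/\gamma)\norm{\dot x}_T+O(1)$. Since $w=\phi^Tz+\phi^T(\omega-z)$ and $1/\gamma+\sum_i1/f_i\le2\tau$, the claim follows.

When $CK\tau\le1/2$, \eqref{sg} yields $\norm w_\infty\le2CK\tau\norm r_\infty+O(1)$. Finally, $e_o=W_m(s)w+O(1)$.
\end{IEEEproof}

\section{CRM Arbitrary $n^*$: Lower Bound}

The lower bound comes from one experiment. A growing exponential command is applied while $\phi$ is orthogonal to the regressor, so that the tracking is perfect and nothing is learned. The command is then switched off. When $K\tau$ is large, the plant output keeps growing for a time at least proportional to $K\tau$.

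\subsection{Dynamics after the command is removed}

Let $M(s)=(s+1)^{N-2}$. Define $p_0,p,d\in\mathbb R^N$ and $r_0>0$ by
\begin{gather*}
p_0^T\Omega=M,\qquad p^T\Omega=(1-s)M,\\
d=\Omega(1)/M(1),\qquad r_0=a(1)/M(1).
\end{gather*}
From these definitions and \eqref{Ab},
\begin{equation}\label{ids}
\begin{gathered}
p_0^Td=1,\quad p^Td=0,\quad p_0^Tb=0,\quad p^Tb=-1,\\
p_0^TA=p_0^T-p^T,\qquad p^T(A-I)d=r_0 .
\end{gathered}
\end{equation}
The entry of $d$ that corresponds to $y$ is $\lambda(1)Z(1)/M(1)>0$.

For $t\ge0$ consider the autonomous system
\begin{align}
\dot z_0&=Az_0+b\,\phi^Tz_0,\notag\\
\dot z_i&=-f_iz_i+z_{i-1},\qquad1\le i<m,\label{z}\\
\dot\phi&=-\gamma\,z_{m-1}z_{m-1}^T\phi/\norm{z_{m-1}}^2,\label{flow}
\end{align}
with
\begin{equation}\label{ic}
\phi(0)=kp,\qquad z_i(t)=\frac{e^td}{\prod_{j=1}^i(1+f_j)}\quad(t\le0).
\end{equation}
Here $z_0$ and $z_{m-1}$ play the roles of $\omega$ and $\zeta$, and \eqref{flow} is the form that \eqref{err} takes for large signals. The next lemma ties this system to the true one. It is proved in Appendix \ref{appA}.

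\begin{lem}\label{coast}
Let $0<k<K/\norm p$. If the solution of \eqref{z}--\eqref{ic} exists on $[0,T]$ with $z_{m-1}\ne0$, then
\[
\norm{W_m(s)\phi^Tz_0}_T\le r_0G.
\]
\end{lem}

To factor out the growth, define
\begin{gather*}
h_i=p_0^Tz_i,\qquad X_i=z_i/h_i,\qquad q_i=\phi^TX_i,\\
\beta_i=X_i^TX_{m-1}/\norm{X_{m-1}}^2\qquad(0\le i<m),
\end{gather*}
and $\alpha_i=h_{i-1}/h_i$ for $1\le i<m$. By \eqref{ids}, the growth rate $v\triangleq\dot h_0/h_0$ equals $1-p^TX_0$. From \eqref{z},
\begin{equation}\label{X}
\dot X_0=(A-vI)X_0+bq_0,\quad\dot X_i=\alpha_i(X_{i-1}-X_i).
\end{equation}
Below, $\epsilon\le1/2$ is a small number, and constants do not depend on it until it has been fixed.

\begin{lem}\label{cone}
Let \eqref{z} and \eqref{ic} hold with any continuous $\phi$. If $\abs{v-1}\le\epsilon$ on $[0,T]$, then on that interval
\begin{gather*}
\norm{X_i-d}\le C\epsilon,\qquad\abs{\beta_i-1}\le C\epsilon,\\
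\abs{\dot h_i/h_i-1}\le\epsilon,\qquad\abs{\alpha_i-1-f_i}\le\epsilon .
\end{gather*}
\end{lem}

\begin{IEEEproof}
The vector $\Omega_1=(\Omega-Md)/(s-1)$ is a polynomial of degree at most $N-2$. By \eqref{Ab}, $z_0=\Omega(s)\xi$ for a scalar $\xi$ that is a multiple of $e^t$ for $t\le0$. Then $h_0=M(s)\xi$ and
\[
z_0-h_0d=\frac{\Omega_1(s)}{M(s)}\left[(v-1)h_0\right].
\]
This filter is stable and proper, and $h_0$ is positive and increasing. Hence $\norm{X_0-d}\le C\epsilon$.

The pair $(z_i,h_i)$ is the convolution of $(z_0,h_0)$, over the whole past, with a positive kernel. So $X_i$ is an average of past values of $X_0$, and $h_i$ inherits the inequality $\abs{\dot h_0-h_0}\le\epsilon h_0$. Finally, $\dot h_i/h_i=\alpha_i-f_i$, and $\norm{X_i}\ge c$ because $p_0^TX_i=1$.
\end{IEEEproof}

The update law can now be treated as one more filter stage. Put $q_m=0$, $\alpha_m=\gamma$, $\beta_m=1$ and $\sigma=\gamma q_{m-1}$. Then \eqref{flow} reads
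\begin{equation}\label{phidot}
\dot\phi=-\sigma X_{m-1}/\norm{X_{m-1}}^2 .
\end{equation}
Let $Y_i=q_i+\int_0^t\sigma$ for $0\le i\le m$. Then $Y(0)=0$ and $\abs{q_i}\le\osc Y$. By \eqref{X} and \eqref{phidot},
\begin{equation}\label{Y}
\dot Y_i=J_i+(1-\beta_i)\sigma,
\end{equation}
where
\begin{align*}
J_0&=\phi^T(A-vI)X_0+(\phi^Tb)q_0,\\
J_i&=\alpha_i(Y_{i-1}-Y_i),\qquad1\le i\le m .
\end{align*}
In particular $J_m=\sigma$. Since $q_0=Y_0-Y_m$ and $\phi(0)^Tb=-k$, these equations form a ring of first order lags. The following estimate, proved in Appendix \ref{appB}, is uniform in the rates.

\begin{lem}\label{ring}
Let $Y(0)=0$ and
$\dot Y_i=\alpha_i(t)(Y_{i-1}-Y_i+\eta_i)$,
with indices modulo $m+1$. Suppose $\bar\alpha_i/2\le\alpha_i(t)\le3\bar\alpha_i/2$ for some constants $\bar\alpha_i>0$. Then $\norm{\osc Y}_T\le C\max_i\norm{\eta_i}_T$, where $C$ depends only on $m$.
\end{lem}

\subsection{Performance}

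\begin{thm}\label{lower}
Under Assumptions \ref{a1} and \ref{a2}, and for every initial state, $G\ge c\,(e^{cK\tau}-1)$.
\end{thm}

\begin{IEEEproof}
There are four steps. The first bounds $\sigma$ by the input to any stage of the ring. The second and third treat small and large $k\tau$, and the fourth combines them. By Lemma \ref{cone}, the solution continues with $z_{m-1}\ne0$ as long as $\abs{v-1}\le\epsilon$.

\subsubsection*{Step 1}
Let $\bar\alpha_i=1+f_i$ for $1\le i<m$ and $\bar\alpha_m=\gamma$. Let $\alpha=\bar\alpha_j$ be the smallest of these. By \eqref{tau},
\begin{equation}\label{atau}
\tau/m\le\min\{1,1/\alpha\}\le2\tau .
\end{equation}
The differences $D_i=Y_{i-1}-Y_i$, $1\le i\le m$, start at zero, sum to $q_0$, and satisfy
\begin{equation}\label{D}
\dot D_i=-\alpha_iD_i+J_{i-1}+(\beta_i-\beta_{i-1})\sigma,\quad J_i=\alpha_iD_i .
\end{equation}
Suppose $\abs{v-1}\le\epsilon$ on $[0,T]$. Then $\bar\alpha_i/2\le\alpha_i\le3\bar\alpha_i/2$, so
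\[
\norm{J_i}_T\le3\norm{J_{i-1}}_T+C\epsilon\norm\sigma_T .
\]
Iterate up to $J_m=\sigma$ and absorb the last term. For small $\epsilon$,
\begin{equation}\label{flux}
\norm\sigma_T\le C\norm{J_i}_T,\qquad0\le i\le m .
\end{equation}

\subsubsection*{Step 2}
Let $t_1\le1$, and let $[0,T]$ be the largest interval within $[0,t_1]$ on which
\begin{equation}\label{boot1}
\abs{v-1}\le\epsilon,\quad\norm{\phi-kp}\le\epsilon k,\quad\abs{q_0}\le\epsilon .
\end{equation}
On it, \eqref{ids} and Lemma \ref{cone} give $\abs{J_0-kr_0}\le C\epsilon k$. So $kr_0/2\le J_0\le2kr_0$ for small $\epsilon$, and $\abs\sigma\le Ck$ by \eqref{flux}.

Regard \eqref{D} as a positive linear system in $D$, with inputs $J_0$ and $(\beta_i-\beta_{i-1})\sigma$. Its response to inputs bounded by one is at most $Ct$, by summing the equations. It is also at most $C/\alpha$, by the iteration of Step 1. The $\sigma$ inputs therefore contribute at most $C\epsilon k\min\{t,1/\alpha\}$ to $\abs{q_0}$.

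The response to $J_0$ alone is nonnegative. For this response, $S=D_1+\dots+D_j$ obeys
\[
\dot S=J_0-\alpha_jD_j\ge kr_0/2-3\alpha S/2 ,
\]
so $S\ge ck\min\{t,1/\alpha\}$. Fixing $\epsilon$ small, we obtain
\begin{equation}\label{q0}
ck\min\{t,1/\alpha\}\le q_0(t)\le Ck\min\{t,1/\alpha\}.
\end{equation}

Also $\abs{\dot v}\le C$ by \eqref{X}, and $\norm{\dot\phi}\le Ck$ by \eqref{phidot}. Fix $t_1$ so small that the first two inequalities in \eqref{boot1} stay strict and the impulse response of $W_m$ is positive on $(0,t_1]$. By \eqref{atau} and \eqref{q0}, the third stays strict if $k\tau\le c$. In that case $T=t_1$ and $\phi^Tz_0=h_0q_0\ge ck\tau t$. Lemma \ref{coast} then gives $G\ge ck\tau$ whenever $k\tau\le c$ and $k<K/\norm p$. Hence
\begin{equation}\label{lin}
G\ge c\min\{K\tau,1\}.
\end{equation}

\subsubsection*{Step 3}
Now let $k\tau$ be large. Since $\tau\le m$, $k$ is large, and $k\ge\alpha$ by \eqref{atau}. With a new $\epsilon$, consider any interval $[0,T]$ on which
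\begin{equation}\label{boot2}
\abs{v-1}\le\epsilon,\qquad\norm{\phi-kp}\le\epsilon^2k .
\end{equation}
Since $p^Tb=-1$,
\begin{equation}\label{J0}
\abs{J_0-k(Y_m-Y_0)}\le Ck\left(1+\epsilon\abs{q_0}\right).
\end{equation}
Lemma \ref{ring} therefore applies to \eqref{Y} with $\alpha_0=k$, and gives
\[
\norm{\osc Y}_T\le C\left(1+\epsilon\norm{\osc Y}_T+\epsilon\norm\sigma_T/\alpha\right).
\]
At the slowest stage $i=j$, \eqref{flux} gives $\norm\sigma_T\le C\alpha\norm{\osc Y}_T$. Thus $\norm{\osc Y}_T\le C$ for small $\epsilon$, and
\begin{equation}\label{speed}
\abs{q_0}\le C,\qquad\norm{\dot\phi}\le C\alpha\le C/\tau .
\end{equation}
This limit on the speed of adaptation does not depend on $k$. Moreover,
\begin{equation}\label{v}
\abs{v-1}=\left|(\phi/k-p)^TX_0-q_0/k\right|\le C\epsilon^2+\abs{q_0}/k .
\end{equation}
Fix $\epsilon$ small. For large $k$ the right side of \eqref{v} is less than $\epsilon$. So \eqref{boot2} can fail only when $\phi$ has travelled a distance $\epsilon^2k$. By \eqref{speed}, it holds up to $T=ck\tau$.

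The signal $W_m(s)\phi^Tz_0$ is the $y$ entry of $h_0X_0-e^{At}d$. At time $T$ it is at least $ce^{T/2}-C$, by Lemma \ref{cone}. Taking $k=K/(2\norm p)$ in Lemma \ref{coast} gives constants $c_1,C_1$ such that $G\ge e^{c_1K\tau}$ whenever $K\tau\ge C_1$.

\subsubsection*{Step 4}
For $K\tau\le C_1$ we have $e^{c_1K\tau}-1\le C\min\{K\tau,1\}$, so \eqref{lin} covers the remaining range.
\end{IEEEproof}

\section{ORM versus CRM}

The Luenberger gain does not appear in $\tau$. It affects the lag only by determining which filters are admissible. Define the {\em bandwidth} $B$ as the sum of the roots of $Z_m$ minus the sum of the roots of $P_e$. Then $B=B_0+c_m^T\ell$, where $B_0$ is fixed by $W_m$. Expanding $1/W_f$ at infinity gives
\begin{equation}\label{band}
B-\textstyle\sum_if_i=L(\infty)\ge\nu>0 .
\end{equation}

\begin{cor}\label{cmp}
Let Assumptions \ref{a1} and \ref{a2} hold and let the system start from rest, so that $K=\norm{\phi(0)}$. Every tuning of bandwidth $B$ has
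\[
G\ge c\left(e^{cK/(1+B)}-1\right).
\]
In particular, every ORM tuning has $G\ge c(e^{cK}-1)$. Conversely, if $B>0$ and $1+B\ge CK$, some tuning of bandwidth $B$ has $G\le CK/(1+B)$.
\end{cor}

\begin{IEEEproof}
By \eqref{band}, $f_1<B$. So $\tau>1/(1+B)$ and Theorem \ref{lower} applies. For an ORM, $B=B_0$.

For the converse take $f_i=\gamma=B/m$, and choose $\ell$ so that $P_e=Z_m(s)(s+B/m)^m$. Then $W_f=1/(s+B/m)$ is SPR and $\tau\le m^2/(1+B)$. Theorem \ref{upper} applies.
\end{IEEEproof}

\begin{exmp}
In \cite[Example 2]{gal}, $P_m=s^2+b_1s+b_2$ and $P_e=s^2+(b_1+l_1)s+b_2+l_2$, so $B=b_1+l_1$. Start from rest with any $\theta(0)\ne\theta^*$. With $l_1=0$, no choice of $\gamma$, $f_1$ and $l_2$ brings $G$ below $c(e^{cK}-1)$. As $l_1\to\infty$, the best gain has exact order $K/l_1$.
\end{exmp}

\begin{rem}
By an ORM we mean \eqref{ctrl} with $\ell=0$, as in \cite{gal}. From rest $e_y=(P_m/P_e)e_o$, so a classical design that first passes its error through $P_m/P_e$ is a CRM in another realization.
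\end{rem}

From rest, a large $\gamma$ merely stops helping. With an initial error it does harm, even if $\theta(0)=\theta^*$. Note that $e_a(0)=e_y(0)$ when the filter $W_f$ starts at zero.

\begin{cor}\label{kick}
Under Assumptions \ref{a1} and \ref{a2}, fix $\ell$, $F$ and an initial state with $e_a(0)\ne0$. For all sufficiently large $\gamma$,
\[
G\ge c\left(\exp\frac{c\sqrt\gamma\,\abs{e_a(0)}}{1+f_1}-1\right).
\]
\end{cor}

\begin{IEEEproof}
Starred constants here depend on everything except $\gamma\ge1$. On $[0,1]$ apply $r=\rho-w$ with $\rho$ constant. By \eqref{io}, $\zeta$ is analytic and independent of $\gamma$. Choose $\rho$ so that $\zeta\not\equiv0$. By \eqref{energy} and \eqref{vdot}, $V\le C_*$ and $\abs{\dot V}\le C_*$. So $V\ge e_a(0)^2/2$ on an interval $[0,t_0]$ independent of $\gamma$.

Suppose $\abs{e_a}\ge\abs{e_a(0)}/2$ throughout $[0,t_0]$. Some entry of $\zeta$ has a strict sign on a fixed subinterval, and there $\phi$ changes by at least $c_*\gamma$. For large $\gamma$ this contradicts $\norm\phi^2\le C_*\gamma$.

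Hence at some time in $[0,t_0]$ we have $\norm\phi^2/\gamma=V-e_a^2\ge e_a(0)^2/4$. So $K\ge\sqrt\gamma\abs{e_a(0)}/2$, and Theorem \ref{lower} applies with $\tau>1/(1+f_1)$.
\end{IEEEproof}

\begin{rem}
The special designs for $n^*=1$ and $n^*=2$ in \cite[\S V, \S VI]{gal} have $G=0$, since their Lyapunov functions bound $e_y$, and hence $e_o$, independently of $r$. The limits above are a cost of the augmented error design and not of output feedback itself.
\end{rem}

\section{Commands of Fixed Amplitude}

Exponential growth does not require large commands. In this section starred constants depend on the tuning and on the amplitude $R$, but not on $k$.

\begin{thm}\label{fixed}
Under Assumptions \ref{a1} and \ref{a2}, fix the tuning and any $R>0$. Let the system start from rest with $\phi(0)=kp$. For all sufficiently large $k$ there is a command with $\norm r_\infty\le R$ for which
\[
\min\left\{\norm{e_y}_{\mathcal L_2},\ \norm{e_o}_\infty,\ \norm\omega_\infty\right\}\ge e^{c_*k},
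\]
although $\norm{e_a}_{\mathcal L_2}\le k\norm p/\sqrt{\gamma\nu}$.
\end{thm}

\begin{IEEEproof}
The bound on $e_a$ is \eqref{energy}. We first bring the system close to a scaled copy of \eqref{ic}, then prove a speed limit for the true update law, and then conclude.

\subsubsection*{Step 1}
Let $\chi$ be smooth, zero near $t=0$ and one for $t\ge1$. Let $\xi=\vartheta\chi e^t$ with $\vartheta>0$ small, and apply $r=a(s)F^{-1}(s)\xi-w$. Then $\zeta=\Omega(s)\xi$, and for $t\ge1$ both $\omega$ and $\zeta$ are multiples of $d$.

The pair $(e_a,\phi-kp)$ starts at zero and satisfies \eqref{err} with $\delta=kp^T\zeta$. This $\delta$ is $O(\vartheta)$ and vanishes for $t\ge1$. By \eqref{energy}, $e_a$, $\phi-kp$ and the state of $L$ are $O(\vartheta)$ uniformly in time.

Set $r=0$ from the moment when $\omega=Rd/(2r_0)$, and call that moment $t=0$. Then $\norm r_\infty\le R/2+O(\vartheta)$. From then on the system obeys \eqref{z} and \eqref{err}, with $\omega=z_0$, $\zeta=z_{m-1}$ and $\delta=0$. By continuous dependence, for each $k$ it suffices to study the limit $\vartheta\to0$ of its initial state. This is \eqref{ic} with the $z_i$ multiplied by $R/(2r_0)$, with $e_a(0)=0$ and with $L$ at rest.

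\subsubsection*{Step 2}
Work on an interval where \eqref{boot2} holds. Lemma \ref{cone} is unaffected by the scaling, so $c_*e^{t/2}\le\norm\zeta\le C_*e^{3t/2}$. Redefine $\sigma$ by
\[
\kappa=\gamma\norm\zeta\norm{X_{m-1}},\quad\sigma=\kappa e_a,\quad g=\sigma-\gamma q_{m-1}.
\]
Then \eqref{phidot} and \eqref{J0} still hold. So does \eqref{Y}, except that now $\dot Y_m=\gamma(Y_{m-1}-Y_m)+g$. Since $\abs\sigma\le\gamma\osc Y+\abs g$, Lemma \ref{ring} gives
\[
\norm{\osc Y}_t\le C_*\left(1+\epsilon\norm{\osc Y}_t+\norm g_t\right).
\]
Fix $\epsilon$ small, depending on the tuning. Then $\osc Y$, $\sigma$, $e_a$, $L(s)e_a$ and $\dot q_{m-1}=J_{m-1}-\sigma$ are all bounded by $C_*(1+\norm g_t)$ on $[0,t]$. From \eqref{err},
\[
\dot g+\norm\zeta^2g=(\dot\kappa/\kappa)\sigma-\kappa L(s)e_a-\gamma\dot q_{m-1}.
\]
Lemma \ref{cone} and \eqref{X} give $\abs{\dot\kappa/\kappa}\le C_*$. Hence, for a constant $C_2$ independent of $k$,
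\[
\left|\dot g+\norm\zeta^2g\right|\le C_2\norm\zeta\left(1+\norm g_t\right),\qquad g(0)=0 .
\]
Choose $t_2$, independent of $k$, so that $\norm\zeta\ge2C_2$ for $t\ge t_2$. Up to $t_2$, Gronwall's inequality gives $\abs g\le C_*$. After $t_2$,
\[
\abs{g(t)}\le\max\left\{\abs{g(t_2)},\ (1+\norm g_t)/2\right\}.
\]
So $\abs g\le C_*$ throughout, and therefore $\abs{q_0}+\norm{\dot\phi}\le C_*$.

\subsubsection*{Step 3}
By \eqref{v}, for large $k$ the conditions \eqref{boot2} persist up to $T=c_*k$. On $[0,T]$ we have $y\ge c_*e^{t/2}$, while $\abs{y_m^o}\le CR$. So $\norm\omega$ and $e_o$ are exponentially large in $k$ on $[T-1,T]$. Finally, $e_o=(P_e/P_m)e_y$ gives $\norm{e_o}_{\mathcal L_2}\le C_*\norm{e_y}_{\mathcal L_2}$.
\end{IEEEproof}

\begin{rem}
Apart from the factor $\norm\omega_\infty^2$, the bound on $\norm{e_y}_{\mathcal L_2}^2$ in \cite[Example 2]{gal} is quadratic in $\norm{\phi(0)}$. Theorem \ref{fixed} shows that there is no tuning for which that factor can be replaced by a polynomial in $\norm{\phi(0)}$ and $\norm r_\infty$.
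\end{rem}

\section{Conclusion}

For known high frequency gain and real filter poles, the command gain of the augmented error design has order $K\tau$ when $K\tau$ is small and is at least exponential in $K\tau$ when it is large. An ORM cannot make the lag $\tau$ small. A CRM can, and from rest a bandwidth of order $K$ is necessary and sufficient to keep the gain bounded as $K$ grows. We have not proved a matching upper bound in the exponential range, nor estimated the bias in Definition \ref{gain}. Complex filter poles and unknown high frequency gain are not covered.

\appendices

\section{Proof of Lemma \ref{coast}}\label{appA}

We may assume $G<\infty$. By the definition of $K$, some command on an interval $[0,t_0]$ produces $\norm{\phi(t_0)}>k\norm p$. Fix this command. We pass to the limit of large signals, steer $\phi$ close to $kp$, and then run the experiment of Section V.

\subsubsection*{Step 1}
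Let $\rho$ be piecewise continuous on a finite interval $[t_0,t_3]$. Let $\hat\omega=(\Omega/a)\rho$ and $\hat\zeta=F\hat\omega$, with zero state at $t_0$. Suppose $\hat\zeta\ne0$ almost everywhere, and put $\psi=\hat\zeta/\norm{\hat\zeta}$. Define $\hat\phi$ by
\begin{equation}\label{psi}
\dot{\hat\phi}=-\gamma\psi\psi^T\hat\phi,\qquad\hat\phi(t_0)=\phi(t_0),
\end{equation}
and put $\hat w=\hat\phi^T\hat\omega$. We claim that
\begin{equation}\label{lim}
\sup_{[t_0,t_3]}\abs{W_m(s)\hat w}\le G\sup_{[t_0,t_3]}\abs{\rho-\hat w}.
\end{equation}

Apply $r=R\rho-w$ to the true system on $[t_0,t_3]$, and $r=0$ afterwards. The resulting signal $r$ is a command, and by uniqueness it reproduces the same trajectory when applied in open loop. By \eqref{io}, $\omega/R\to\hat\omega$ and $\zeta/R\to\hat\zeta$ uniformly on $[t_0,t_3]$ as $R\to\infty$. Hence $\zeta/\norm\zeta\to\psi$ almost everywhere and in $\mathcal L_2$.

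By \eqref{energy}, $E_R=e_a\norm\zeta$ is bounded in $\mathcal L_2$. So is $\dot\phi=-\gamma E_R\zeta/\norm\zeta$. Along a subsequence, $E_R\to E$ weakly and $\phi\to\phi_\infty$ uniformly, with $\dot\phi_\infty=-\gamma E\psi$.

Integrate the first equation of \eqref{err} from $t_0$ to $t$ and divide by $R$. Since $e_a$ is bounded independently of $R$, the limit is
\[
\int_{t_0}^t\left(\phi_\infty^T\hat\zeta-E\norm{\hat\zeta}\right)=0\qquad\text{for all }t .
\]
Thus $E=\psi^T\phi_\infty$ almost everywhere, and $\phi_\infty=\hat\phi$. Consequently $r/R\to\rho-\hat w$ and $e_o/R\to W_m(s)\hat w$ uniformly on $[t_0,t_3]$, while $r/R\to0$ uniformly elsewhere. Dividing the inequality of Definition \ref{gain} by $R$ proves \eqref{lim}.

\subsubsection*{Step 2}
Fix $\vartheta>0$. Holding $\psi$ constant in \eqref{psi} for a long time approximates the orthogonal projection onto $\psi^\perp$. A sequence of $j$ projections turns a vector through any angle $\varsigma\le\pi$ and multiplies its length by $\cos^j(\varsigma/j)$, which tends to one. Holding $\psi$ parallel to the vector then shortens it to any smaller positive length. So some piecewise constant unit vector $\psi^\circ$ on an interval $[t_0,t_1]$ gives
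\begin{equation}\label{near}
\norm{\hat\phi(t_1)-kp}<\vartheta .
\end{equation}

We now approximate $\psi^\circ$ by an actual regressor direction. Divide $[t_0,t_1]$ into short cells. On each cell let $\xi$ be the polynomial of degree less than $N$ for which $\Omega(s)\xi=\psi^\circ$ at the left endpoint. It exists because the entries of $\Omega$ form a basis.

Modify $\xi$ by Hermite interpolation on intervals of arbitrarily small total length, so that three conditions hold: $\xi$ has $N+m-2$ continuous derivatives; these derivatives and $\xi$ vanish at $t_0$; and $\xi$ continues as $e^t$ for $t\ge t_1$. Put $\rho=a(s)F^{-1}(s)\xi$, so that $\hat\zeta=\Omega(s)\xi$.

No polynomial piece is identically zero, so $\hat\zeta\ne0$ almost everywhere. As the cells and the modified intervals shrink, $\psi\to\psi^\circ$ in $\mathcal L_1$. By Gronwall's inequality, \eqref{near} holds for one such $\xi$.

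\subsubsection*{Step 3}
Keep $\xi=e^t$ until a time $t_2>t_1$. On $[t_1,t_2]$ the vector $\psi$ is parallel to $d$, and $p^Td=0$. So $\hat\phi-kp$ also solves the differential equation in \eqref{psi}, and its norm stays below $\vartheta$.

Multiply $\xi$ by the positive constant that makes $\hat\omega(t_2)=d$. This does not change $\hat\phi$. On $[t_1,t_2]$ we then have $\rho=r_0e^{t-t_2}$ and $\abs{\hat w}\le\vartheta\norm d$. On $[t_0,t_1]$, both $\rho$ and $\hat w$ tend to zero uniformly as $t_2\to\infty$.

On $[t_2,t_2+T]$ take $\rho=\hat w$. After a time shift, the hatted signals solve \eqref{z}--\eqref{ic}, with $\phi(0)$ displaced by less than $\vartheta$. For small $\vartheta$ this solution exists on $[0,T]$ with $z_{m-1}\ne0$, and it converges uniformly to the undisplaced solution as $\vartheta\to0$. Apply \eqref{lim} with $t_3=t_2+T$. Letting $t_2\to\infty$ and then $\vartheta\to0$ proves the lemma. \hfill$\blacksquare$

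\section{Proof of Lemma \ref{ring}}\label{appB}

Relabel the ring so that $\alpha\triangleq\bar\alpha_0$ is the smallest rate, and let $\bar\eta=\max_i\norm{\eta_i}_T$. We first move all the inputs to stage $0$. Define $U_0=0$ and, for $1\le i\le m$,
\[
\dot U_i=\alpha_i(U_{i-1}-U_i+\eta_i),\qquad U_i(0)=0 .
\]
Then $\abs{U_i}\le i\bar\eta$. The difference $Y-U$ satisfies the homogeneous ring equations, except for a forcing term $\alpha_0(U_m+\eta_0)$ in row $0$. This term is at most $\frac32(m+1)\alpha\bar\eta$ in size.

The rest is Doeblin's contraction argument. The transition matrix $\Phi(t,t')$ of the homogeneous ring is nonnegative with unit row sums, so it does not increase $\osc$. Consider its column $0$. Entry $0$ is at least $e^{-3m/2}$ for $0\le t-t'\le m/\alpha$. Every rate is at least $\alpha/2$. By induction, entry $i$ is therefore at least
\[
e^{-3m/2}\left(1-e^{-1/2}\right)^i\quad\text{for }\ i/\alpha\le t-t'\le m/\alpha .
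\]
So all entries in column $0$ of $\Phi(t'+m/\alpha,t')$ are at least $\pi_m\triangleq e^{-3m/2}(1-e^{-1/2})^m$. Such a matrix multiplies $\osc$ by at most $1-\pi_m$. Variation of constants gives
\[
\osc(Y-U)\le\frac{m}{\alpha\pi_m}\cdot\frac32(m+1)\alpha\bar\eta .
\]
The rate $\alpha$ cancels. Adding $\osc U\le2m\bar\eta$ completes the proof. \hfill$\blacksquare$

\end{document}
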